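# Exponential Gains from Sparsity-based Defense of Linear Classifiers, and Their Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sparsifying front end keeps the $K$ largest of the $N$ transform coefficients of its input. Marzi, Gopalakrishnan, Madhow and Pedarsani showed that, for random linear classifiers and localized bases, it weakens $\ell_\infty$-bounded attacks by a factor of about $N/K$. We ask how large its benefit can be, measured against the most robust linear classifier for the task. The benefit can be exponential, in every orthonormal basis. If the undefended classifier is allowed error $\delta<1/2$, the largest possible gain in attack budget on 2-sparse data is $\exp(N^{1-2\delta+o(1)})$. For larger fixed $K$, the exponent is $1-2\delta/(K-1)$ to first order in $\delta$. Logarithmic sparsity gives a gain of $\exp(\Omega(N))$ for every $\delta<1/2$. The lower bounds use the original front end in its high SNR regime, and the upper bounds hold for every front end that leaves sparse signals unchanged.

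## I. Introduction

A perturbation of size $\epsilon$ per coordinate can move the output of a linear classifier $w$ by $\epsilon\|w\|_1$, which is a standard explanation for adversarial examples [2]. Marzi et al. [1] proposed to first project the input onto its $K$ dominant basis vectors. When the entries of $w$ are i.i.d. and the attack does not change the selected vectors, they showed that the distortion shrinks by a factor $K/N$ against an adversary who ignores the defense. In localized bases, the factor is $O(K\,\mathrm{polylog}(N)/N)$ against an adversary who knows the defense.

These results describe a typical member of an ensemble. They leave open how much the same defense can deliver on other classifiers. If $w$ is held fixed, the question is empty: a huge weight on a basis vector that the data never use makes the attenuation arbitrarily strong, but retraining would also remove that weight.

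We therefore compare two systems on the same data. The first is a front end followed by a linear classifier, and it must be correct on every input under every attack. The second is the best linear classifier with no front end, and it may fail on a fraction $\delta$ of inputs. The *gain* is the ratio of the attack budgets that they tolerate.

**Contributions:** The following hold in every orthonormal basis.

- We construct 2-sparse data on which the defense of [1] makes no errors throughout its high SNR regime. Without it, every linear classifier has robust accuracy at most $(1+\theta)/2+o(1)$ at the tiny budget $\exp(-N^\theta)$, for each $0<\theta<1$ (Theorem 1).
- We extend the construction to larger $K$. Once $K\ge\ln N$, a linear classifier cannot beat random guessing by a constant unless the budget is $\exp(-\Omega(N))$ (Theorems 2 and 3).
- We prove a converse for all signal-preserving front ends (Theorem 4). It matches the exponent exactly for $K=2$ and for $K\geq\ln N$, and to first order in $\delta$ for every fixed $K$.
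- For $K=2$ in the pixel basis, we show how the gain grows from order $N$ to exponential with the dynamic range of the weights (Corollary 2).

The examples are extremal constructions, and we make no claim that natural images exhibit such gains.

## II. Related Work

The analysis of [1] was extended to neural networks in [3], and Peck and Goossens [4] gave certificates for approximately sparse data. These guarantees compare one classifier with and without preprocessing. Nakkiran [5] gave a task on which rounding the input permits robust classification at budgets where no linear classifier is robust. His data are dense, and a linear classifier still tolerates a constant budget on them.

At $\delta=0$, an exponential gap reflects the classical fact that decision lists need exponentially large weights; see [6]. The closest work on sparse inputs is by Long and Servedio [7]. They show that exact representation of halfspaces over Hamming balls can need exponential weights, while approximation under the uniform distribution is far cheaper. We allow arbitrary distributions, and find that the gap survives for all $\delta<1/2$.

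Our tools come from the study of directed acyclic graphs. The converse uses a randomized version of the digit deletion in Valiant's depth reduction [8]. Graphs with edges at all length scales go back to Erdős, Graham and Szemerédi [9]. Our pair distribution is modeled on the example of Charikar, Makarychev and Makarychev [10], which Guruswami, Manokaran and Raghavendra [11] used to show that orderings with few levels can be little better than random. We need this tradeoff with its exact constant, since the constant enters a second exponent. We obtain it from an identity of Stein and Weiss [12].

## III. Problem Formulation

### A. Preliminaries

Fix an orthonormal basis $\Psi=[\psi_1,\dots,\psi_N]$ of $\mathbb R^N$, and let $M=\max_k\|\psi_k\|_1\in[1,\sqrt N]$. A vector $x$ is $K$-sparse if $\|\Psi^Tx\|_0\le K$, where $K\ge2$ throughout. A *$K$-sparse task* is a distribution of pairs $(x,y)$ with $x$ $K$-sparse, $\|\Psi^Tx\|_\infty\le1$ and $y\in\{\pm1\}$. We write $[n]=\{1,\dots,n\}$.

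A front end $F:\mathbb R^N\to\mathbb R^N$ is *signal-preserving* if it fixes every $K$-sparse vector. The front end of [1] is the example $F_K(x)=\Psi\mathcal H_K(\Psi^Tx)$, where $\mathcal H_K$ keeps the $K$ entries of largest magnitude.

### B. System Model

- *Defended system.* We say that $F$ *defends* a task at budget $\epsilon$ if, for some $(w,b)$, almost surely
$$y\left(w^TF(x+e)+b\right)>0\quad\text{for all }\|e\|_\infty\le\epsilon .$$
- *Baseline.* With no front end, the least robust error at budget $r$ is
$$\mathrm{Err}(r)=\inf_{v,b}\ \Pr\left(y(v^Tx+b)\le r\|v\|_1\right).$$
The infimum covers every way of training a linear classifier, including adversarial training.

Let $r_\delta=\sup\{r:\mathrm{Err}(r)\le\delta\}$. We define $G_\delta(K)$ as the supremum of the gain $\epsilon/r_\delta$ over all $K$-sparse tasks that $F_K$ defends at budget $\epsilon$.

## IV. Sparsity-based Defense

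### A. The Defended Classifier

**Proposition 1.** *Suppose that $y\Psi^Tx$ always has exactly $K$ nonzero entries, with magnitudes in $[\lambda,1]$, and that the one with the largest index is positive. Then $F_K$ defends the task at every budget $\epsilon<\lambda/(2M)$, using $w=\sum_k(4/\lambda)^k\psi_k$ and $b=0$.*

*Proof.* An attack moves each coefficient by less than $\lambda/2$, so the front end keeps the true support. Let $j$ be its largest index. Coefficient $j$ of $y(x+e)$ exceeds $\lambda/2$, and the other retained coefficients have magnitude below $3/2$. Hence
$$(\lambda/4)^j\,y\,w^TF_K(x+e)>\frac\lambda2-\frac32\sum_{l\ge1}(\lambda/4)^l\ge0.\qquad\square$$

The condition on $\epsilon$ is exactly the SNR condition of [1, Proposition 1].

### B. Three Tasks

For $\alpha,\beta\ge0$, let
$$\Lambda(\alpha,\beta)=\int_0^\beta\ln\left(1+\frac\alpha s\right)ds=(\alpha+\beta)\ln(\alpha+\beta)-\alpha\ln\alpha-\beta\ln\beta .$$
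This is the integral of $1/(t-s)$ as $s$ and $t$ range over two consecutive intervals of lengths $\alpha$ and $\beta$. It increases with $\alpha$.

Given $\mu\in[0,1]^n$ with sum $m>0$, place intervals $I_1,\dots,I_n$ of lengths $\mu_1,\dots,\mu_n$ end to end. For $i\neq j$, set
$$J^\mu_{ij}=\int_{I_j}\int_{I_i}\frac{ds\,dt}{t-s}=-J^\mu_{ji}.$$
The sum of $J^\mu_{ij}$ over $i<j$, with $j$ fixed, is $\Lambda(\mu_1+\dots+\mu_{j-1},\mu_j)$. Telescoping over $j$ gives
$$\sum_{i<j}J^\mu_{ij}=m\ln m-\sum_i\mu_i\ln\mu_i\ \ge\ m\ln m. \tag{1}$$
We write $J_{ij}$ when all $\mu_i=1$. In that case the total is $n\ln n$, and the sum for each fixed $j$ is at most $L=1+\ln n$.

In each task below, $y$ is a uniform sign independent of all other choices.

1. **Pair task ($K=2$).** Let $n=N$, and draw $i<j$ with probability $J_{ij}/(N\ln N)$. Draw independent $a,a'$ whose base 2 logarithms are uniform on $[-1,0]$. Set
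$$x=y\,(a\psi_j-a'\psi_i).$$

For the other two tasks, let $K\le N/2$ and $n=\lceil N/2\rceil$, and renumber the basis as $\psi_{n-N+1},\dots,\psi_n$. Choose $j$ uniformly in $[n]$. Given $j$, make $d$ independent draws $i_1,\dots,i_d$. Each equals $i\in[j-1]$ with probability $J_{ij}/L$, and is otherwise *blank*. If a blank or a repeat occurs, reset $(i_1,\dots,i_d,j)$ to $(1,\dots,d,d+1)$.

2. **Opposing task**, with parameter $\eta\in(0,1)$. Take $d=K-1$. Let $(\xi_1,\xi_2)$ be $(-1,-1)$ with probability $1-\eta$, and a uniform pair of signs otherwise. Set
$$x=y\Big(\tfrac18\psi_j+\xi_1\psi_{i_1}+\xi_2\sum_{l=2}^d\psi_{i_l}\Big).$$

3. **Random sign task**, with parameters $B\ge2$ and $d\le K-1$. With independent uniform signs $\xi_l$, set
$$x=y\Big(\tfrac1B\psi_j+\sum_{l=1}^d\xi_l\psi_{i_l}+\sum_{l=d+1}^{K-1}\xi_l\psi_{-l}\Big).$$

By Proposition 1, $F_K$ defends these tasks at all budgets below $1/(4M)$, $1/(16M)$ and $1/(2BM)$, respectively.

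We analyze Tasks 2 and 3 in an *idealized* form with no reset, where a blank contributes the zero vector. A given draw is blank with probability $1-(\ln n)/L=1/L$. Also $J_{j-1,j}=2\ln2$, and $J_{ij}\le1/(j-i-1)$ for $i<j-1$, so $\sum_{i<j}J_{ij}^2<4$ for each $j$. For $d\le L$, idealization therefore changes any probability by at most
$$d/L+2d^2/L^2\le3d/L. \tag{2}$$

## V. Analytical Results

In all three tasks, $v=0$ has error at least $1/2$. For $v\ne0$, we put $u=\Psi^Tv$ and scale $(v,b)$ so that $\|u\|_\infty=1$. Then $\|v\|_1\ge\|v\|_2\ge1$. Hence the classifier fails at budget $r$ whenever its *score* $y(v^Tx+b)$ is at most $r$.

### A. Achievable Gain

#### 1) Two Active Coefficients

**Theorem 1.** *Let $\nu=\lceil\ln N\rceil$. For the pair task and $0<r\le1$,*
$$\mathrm{Err}(r)\ge\frac12-\frac{\ln\left(5\nu\log_2(2/r)\right)+4}{2\ln N}.$$

*Remark.* In the pixel basis, the defended system is perfect at budget $0.24$. Without the front end, robust accuracy is at most $1/2+o(1)$ even at budget $N^{-100}$.

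*Proof.* We need two lemmas. The first rests on the Stein–Weiss identity [12], whose short proof we include.

**Lemma 1.** *If $A,C\subset\mathbb R$ are finite unions of bounded intervals and $|A\cap C|=0$, then*
$$\int_C\int_A\frac{ds\,dt}{t-s}\le\Lambda(|A|,|C|).$$

*Proof.* We may assume $|A|>0$, and write $A$ as a union of disjoint intervals $[a_l,b_l]$ of positive length. Outside $A$, the inner integral is
$$g(t)=\ln\prod_l\frac{t-a_l}{t-b_l}.$$
It is negative to the left of $A$. It decreases from $+\infty$ to $-\infty$ on each bounded gap, and from $+\infty$ to $0$ to the right of $A$.

Thus for $z>0$, the set $\{t\notin A:g(t)>z\}$ is a union of intervals $(b_l,t_l)$, where the $t_l$ are all the roots of $e^z\prod_l(t-b_l)-\prod_l(t-a_l)$. The formula for the sum of the roots gives $\sum_l(t_l-b_l)=|A|/(e^z-1)$. Therefore
$$\int_Cg\le\int_0^\infty\min\Big(|C|,\frac{|A|}{e^z-1}\Big)dz=\Lambda(|A|,|C|).\qquad\square$$

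**Lemma 2.** *Let $f:[n]\to\mathbb R$ take at most $D$ values. Let $\sigma$ be antisymmetric, with $0\le\sigma(s,t)\le1$ for $s<t$. Then*
$$\sum_{i<j}J^\mu_{ij}\,\sigma(f_i,f_j)\le m\ln D .$$

*Proof.* The summand is symmetric in $i,j$ and vanishes when $f_i=f_j$. We may therefore sum over ordered pairs with $f_i<f_j$ instead.

For each value $t$ of $f$, let $C_t=\bigcup_{f_j=t}I_j$. For $0<z<1$, let $A_{t,z}$ be the union of those $C_s$ with $s<t$ and $\sigma(s,t)>z$. Writing $\sigma(s,t)=\int_0^1\mathbf 1\{\sigma(s,t)>z\}\,dz$ and applying Lemma 1, we bound the sum by
$$\int_0^1\sum_t\Lambda(|A_{t,z}|,|C_t|)\,dz\le\sum_t\Lambda\Big(\sum_{s<t}|C_s|,\,|C_t|\Big)=\sum_t|C_t|\ln\frac m{|C_t|}.$$
This is $m$ times the entropy of a distribution on at most $D$ points. $\square$

Now fix a normalized classifier. Success requires $au_j-a'u_i+yb>r$. Set to zero all entries of $u$ of magnitude at most $r/2$. This changes the score by at most $r$, so success requires the new score to be positive.

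Next, round each remaining magnitude up to an integer power of $2^{1/\nu}$, keeping its sign, and call the result $f$. Since $\log_2a$ and $\log_2a'$ are uniform on unit intervals, rounding changes the law of the score by at most $2/\nu$ in total variation. The number of values of $f$ is at most
$$2\nu\log_2(2/r)+3\le D:=5\nu\log_2(2/r).$$

Define $\sigma(s,t)=\mathrm E\,\mathrm{sgn}(at-a's+yb)$. Exchanging $a$ with $a'$ and negating $y$ shows that $\sigma$ is antisymmetric. It is also nondecreasing in $t$, so Lemma 2 applies. The success probability is thus at most
$$\frac{1+\mathrm E\,\sigma(f_i,f_j)}2+\frac2\nu\le\frac12+\frac{\ln D+4}{2\ln N}.\qquad\blacksquare$$

#### 2) Fixed Sparsity

**Theorem 2.** *There is a function $\chi$, with $\chi(\delta)\to1$ as $\delta\to0$, such that the following holds. Fix $K\ge3$ and $0<\delta<2^{-12}$. For the opposing task with $\eta=\delta^{1/3}$, $\mathrm{Err}(r)\le\delta$ implies*
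$$\log_2(4/r)\ge N^{\,1-\chi(\delta)\frac{2\delta}{K-1}-o(1)} .$$

*Remark.* Each of the $K-1$ opposing coefficients is a separate chance to fail. A classifier might try to concentrate these failures on a few indices and abandon them. To rule this out, we need a version of Lemma 2 for subsets.

*Proof.* For $0<p<1$, let $\kappa(p)=\left(1+(1/p-1)^{1/4}\right)^{-20}$. Note that $\kappa(p)\to1$ as $p\to1$.

**Lemma 3.** *Let $\mathcal A\subset[n]$ have at least $pn$ elements, and let $f:\mathcal A\to\mathbb R$ take at most $D$ values. With $\kappa=\kappa(p)$,*
$$\sum_{\substack{i,j\in\mathcal A,\ i<j\\ f_i\ge f_j}}J_{ij}\ge\frac{\kappa n}2\ln\frac{\kappa n}D .$$

*Proof.* As in [9], we discount points that lie in intervals where $\mathcal A$ is thin. We do so with a small power of a maximal function, a device from [13].

Let $\Omega=\bigcup_{i\in\mathcal A}[i-1,i]$. All intervals below are closed subintervals of $[0,n]$ of positive length. Define
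$$\rho(I)=\frac{|I\setminus\Omega|}{|I\cap\Omega|}\in[0,\infty],\qquad \rho_I^*(z)=\sup_{z\in I'\subset I}\rho(I'),\qquad \phi(\rho)=(1+\rho^{1/4})^{-10}.$$
We first show that
$$\frac1{|I|}\int_I\phi(\rho_I^*)\ge\phi(\rho(I))^2. \tag{3}$$

This is immediate if $\rho=\rho(I)$ is $0$ or $\infty$, so assume otherwise. Any finite family of intervals has a subfamily with the same union that covers no point more than twice. Applying this to the intervals $I'\subset I$ with $\rho(I')>\tau$ gives the usual weak type bound
$$|\{z\in I\cap\Omega:\rho^*_I(z)>\tau\}|\le2|I\setminus\Omega|/\tau .$$
So for $z$ uniform on $I\cap\Omega$, we have $\Pr(\rho_I^*(z)>\tau)\le2\rho/\tau$. Integrating,
$$\mathrm E\,\rho_I^*(z)^{1/4}\le\tfrac43(2\rho)^{1/4}\le1.6\,\rho^{1/4}.$$
The inequalities of Jensen and Bernoulli give
$$\mathrm E\,\phi(\rho_I^*(z))\ge(1+1.6\rho^{1/4})^{-10}\ge(1+\rho^{1/4})^{-16}.$$
Multiplying by $|I\cap\Omega|/|I|=1/(1+\rho)\ge(1+\rho^{1/4})^{-4}$ proves (3).

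Put $\mu(z)=\phi(\rho^*_{[0,n]}(z))\in[0,1]$. This function vanishes off $\Omega$, and $m=\int_0^n\mu\ge\kappa n$ by (3). We claim that for $s<t$,
$$\mu(s)\mu(t)\le\frac1{t-s}\int_s^t\mu . \tag{4}$$

Let $I=[s,t]$, $\phi_I=\phi(\rho(I))$ and $\mu_{\min}=\min(\mu(s),\mu(t))$. We may assume $\mu_{\min}>0$. An interval containing $z\in(s,t)$ splits into its part in $I$ and at most two other pieces, which contain $s$ and $t$ respectively. Its ratio $\rho$ is at most the largest ratio of these pieces. Hence
$$\mu(z)\ge\min\left(\mu_{\min},\phi(\rho_I^*(z))\right)\ge\mu_{\min}\,\phi(\rho_I^*(z))/\phi_I ,$$
where the last step holds because both terms in the minimum are at most $\phi_I$. By (3), the average of $\mu$ over $I$ is at least $\mu_{\min}\phi_I$. Since $\phi_I\ge\max(\mu(s),\mu(t))$, this proves (4).

Finally, let $\mu_i=\int_{i-1}^i\mu$. The substitution $z\mapsto\int_0^z\mu$ and (4) give, for $i<j$,
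$$J^\mu_{ij}=\int_{j-1}^j\int_{i-1}^i\frac{\mu(s)\mu(t)}{\int_s^t\mu}\,ds\,dt\le J_{ij},$$
with $0/0$ read as $0$. Moreover $J^\mu_{ij}=0$ unless $i,j\in\mathcal A$. Extend $f$ to $[n]$ without adding values. By (1) and Lemma 2, twice the sum in the statement is at least
$$\sum_{i<j}J^\mu_{ij}\left(1-\mathrm{sgn}(f_j-f_i)\right)\ge m\ln(m/D).$$
If $\kappa n>D$, the lemma follows from $m\ge\kappa n$. Otherwise it is trivial. $\square$

Given such $\mathcal A$ and $f$, and $j\in\mathcal A$, call a draw $i$ *heavy* if $i\in\mathcal A$ and $f_i\ge f_j$. Let $\pi_j$ be the conditional probability that a draw is heavy. Lemma 3 says that
$$\frac1n\sum_{j\in\mathcal A}\pi_j\ge\frac{\kappa}{2L}\ln\frac{\kappa n}D. \tag{5}$$

Suppose now that $\mathrm{Err}(r)\le\delta$. By (2), for some normalized classifier the idealized score is at most $r$ with probability $\delta'\le\delta+(3d+1)/L$. Take $N$ large enough that $\delta'\le2\delta$. Write $X_l=u_{i_l}$, with $X_l=0$ for a blank, and $Y=\sum_{l\ge2}X_l$. The score is
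$$u_j/8+\xi_1X_1+\xi_2Y+yb .$$
Let $P_j$ be the conditional probability, given $j$, that it is at most $r$. By Markov's inequality, $\mathcal A=\{j:P_j<\eta^2/8\}$ has at least $(1-16\eta)n$ elements.

Fix $j\in\mathcal A$. Every sign pattern $(\xi_1,\xi_2,y)$ has probability at least $\eta/8$, independently of the draws. Therefore
$$\Pr\left(u_j/8-|X_1|-|Y|-|b|\le r\mid j\right)<\eta .$$
It follows that $u_j/8>r+|b|$ and $\Pr(|Y|\ge u_j/8\mid j)<\eta$. In particular, $f_j=\lfloor\log_2u_j\rfloor$ takes at most $D=\log_2(4/r)$ values on $\mathcal A$, and a heavy draw has $X_l>u_j/2$.

Let $E_l$ be the event that draw $l$ is heavy and the other $d-1$ values sum to more than $-u_j/8$. If some $E_l$ occurs and $\xi_1=\xi_2=-1$, the score is less than $3u_j/8-u_j/2<0$. By independence of the draws,
$$(1-\eta)\pi_j\le\Pr(E_l\mid j)\le\pi_j,\qquad\Pr(E_l\cap E_{l'}\mid j)\le\pi_j^2\quad(l\ne l').$$
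The second moment inequality, applied to the number of events that occur, yields
$$P_j\ge(1-\eta)^3\frac{d\pi_j}{1+d\pi_j}.$$
Since $P_j<\eta^2/8$ and $\eta<1/2$, the last fraction is below $\eta$. Thus $1/(1+d\pi_j)\ge1-\eta$, and $P_j\ge(1-\eta)^4d\pi_j$.

Summing over $\mathcal A$ and using (5) with $\kappa=\kappa(1-16\eta)$, we obtain
$$\delta+o(1)\ge(1-\eta)^4\,\kappa\,\frac{K-1}{2L}\ln\frac{\kappa n}D .$$
Solving for $D$ proves the theorem, with $\chi(\delta)=(1-\eta)^{-4}/\kappa(1-16\eta)$. $\blacksquare$

#### 3) Growing Sparsity

**Theorem 3.** *For each $0\le\delta<1/2$ there are $c,C>0$ with the following property. For all large $N$, all $2\le K\le N/2$ and all $B\ge2$, there is a random sign task for which $\mathrm{Err}(r)\le\delta$ implies*
$$1+\log_B(1/r)\ge c\,N^{1-C/K}.$$

*Proof.* Let $\gamma=1/2-\delta$ and $d=\min(K-1,\lfloor\gamma L/12\rfloor)$. For large $N$ we have $d\geq1$, and the error in (2) is at most $\gamma/4$. So for some normalized classifier, the idealized score exceeds $r$ with probability at least $1/2+\gamma/2$. Let $\mathcal A$ consist of those $j$ for which the conditional probability is at least $1/2+\gamma/4$. Then $|\mathcal A|\ge\gamma n/2$.

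The score is $u_j/B+Y$, where, given the indices, $Y$ is a sum of fixed numbers with independent uniform signs. The term $yb$ is one of them. For $j\in\mathcal A$, the symmetry of $Y$ forces
$$u_j/B>r\qquad\text{and}\qquad\Pr\left(|Y|<u_j/B\mid j\right)\ge\gamma/2 .$$
Hence $f_j=\lfloor\log_Bu_j\rfloor$ takes at most $D=1+\log_B(1/r)$ values on $\mathcal A$. Each heavy draw contributes to $Y$ a term of magnitude above $u_j/B$.

We use the Littlewood–Offord inequality of Erdős [14]: if at least $H$ terms of a randomly signed sum have magnitude at least $t$, the sum lies in $(-t,t)$ with probability at most $2^{-H}\binom H{\lfloor H/2\rfloor}\le(1+H)^{-1/2}$.

The number $H$ of heavy draws is binomial with parameters $d$ and $\pi_j$, so $\mathrm E\,(1+H)^{-1}\le1/(d\pi_j)$. Jensen's inequality then gives $d\pi_j\le4/\gamma^2$ for all $j\in\mathcal A$. By (5) with $\kappa=\kappa(\gamma/2)$,
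$$D\ge\kappa n\exp\left(-\frac{8L}{\kappa\gamma^2d}\right).$$
The theorem follows from $L/d\le2L/K+24/\gamma$. $\blacksquare$

### B. Limits for Every Front End

**Theorem 4.** *Suppose that a signal-preserving front end defends a $K$-sparse task at budget $\epsilon\le1$, using $(w,b)$. Let $\Gamma=4K^2/\epsilon$, and suppose that the nonzero numbers $|\psi_k^Tw|$ lie within a factor $R$ of each other. Let $n\ge\min(N,1+\log_\Gamma R)$. Then*
$$\mathrm{Err}\left(\Gamma^{-n-1}/N\right)=0 .$$
*Suppose also that $n\ge7$, and let $h$ be the least positive integer with $h(2^h-1)\ge n$. Then for every integer $1\le q\le h$,*
$$\mathrm{Err}\left(\Gamma^{-16nq2^{-q}-1}/N\right)\le\frac{(K-1)(q+9)}{2h}.$$

*Remark.* No SNR condition is assumed, and the front end may be tailored to the task.

*Proof.* We compress the magnitudes of the weights using the following random map.

**Lemma 4.** *Let $1\le q\le h$ and $D=q2^{h-q}$. There is a random map $f:\{0,\dots,2^h-1\}\to\{0,\dots,D-1\}$ such that, for all $m<m'$,*
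$$\Pr\left(f(m)\ge f(m')\right)\le\frac{q+5}{2h}.$$

*Proof.* Number the binary digits $0,\dots,h-1$, starting with the least significant. Choose a position $a$ uniformly, and delete positions $a,\dots,a+q-1$ modulo $h$. Put $a^-=\max(0,a+q-h)$. Two runs of positions survive, either of which may be empty: the upper run $a+q,\dots,h-1$ and the lower run $a^-,\dots,a-1$. Let $\alpha(m)$ and $\beta(m)$ be the numbers formed by these runs of digits.

Group the integers by $\lfloor m/2^a\rfloor$. Give each group an independent uniform shift modulo $2^{a-a^-}$, and add it to $\beta(m)$ to get $\beta'(m)$. Give each $m$ an independent uniform $\tau(m)\in[q]$. Let $f(m)$ be the lexicographic rank of $(\alpha(m),\beta'(m),\tau(m))$ among the $D$ possible triples.

Let $\ell$ be the highest position where $m$ and $m'$ differ.

- If $\ell$ is in the upper run, then $f(m)<f(m')$.
- If $\ell$ is in the lower run, the groups agree and $0<\beta(m')-\beta(m)<2^{\ell+1-a^-}$. The shift reverses the order with probability at most $2^{\ell+1-a}$. Summed over $a>\ell$, this case contributes at most $2/h$.
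- Position $\ell$ is deleted with probability $q/h$, and then $\alpha(m)=\alpha(m')$. If $\ell\ge a$, the groups differ, so the two pairs $(\beta',\tau)$ are independent and uniform. If $\ell<a^-$, the values of $\beta'$ agree and $\tau$ decides. Either way, the conditional failure probability is at most $1/2+1/(2q)$.

The total is at most $2/h+(q+1)/(2h)$. $\square$

*Margin.* Put $u_k=\psi_k^Tw$, $c_k=\psi_k^Tx$, $u_0=b$ and $c_0=1$. For an input $(x,y)$, let $S=\{k:c_k\ne0\}$, and let $j\in S$ maximize $|u_j|$. The clean score is $z=y\sum_{k\in S}u_kc_k>0$, so $u_j\neq0$.

For $k\in S\setminus\{0\}$, the vectors $x\pm\epsilon\psi_k$ are $K$-sparse and within the attack budget. The front end fixes them, so $z>\epsilon U$, where $U=\max_{k\in S\setminus\{0\}}|u_k|$, or $U=0$ if $x=0$. If $|b|\ge2KU$, then $z\ge|b|/2=|u_j|/2$. Otherwise $|u_j|\le2KU$. In both cases,
$$z/|u_j|\ge\epsilon/(2K)=2K/\Gamma. \tag{6}$$

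*Changing exponents.* From now on ignore indices with $u_k=0$, whose weights stay zero, and let $t_k=\log_\Gamma|u_k|$. Say that new exponents $t'_k\in[0,T]$ *respect* a pair $(i,j)$ with $t_i\le t_j$ if
$$\min(t_j'-t_i',1)=\min(t_j-t_i,1).$$
Set $u_k'=\mathrm{sgn}(u_k)\Gamma^{t'_k}$, and use the classifier $v=\sum_{k\ge1}u_k'\psi_k$ with bias $u_0'$.

For a respected pair, the ratios $u_i/|u_j|$ and $u'_i/|u_j'|$ are either equal, or have the same sign and magnitudes at most $1/\Gamma$. Suppose that all pairs $(i,j)$ with $i\in S\setminus\{j\}$ are respected. There are at most $K$ of them, so by (6) the new score is at least $|u_j'|K/\Gamma>1/\Gamma$. Also $\|v\|_1\le\sqrt N\|v\|_2\le N\Gamma^T$. The input is therefore classified robustly at budget $\Gamma^{-T-1}/N$.

*Zero error.* Sort the exponents, shorten every gap longer than $1$ to length $1$, and shift the smallest exponent to $0$. This respects every pair. There are at most $N$ gaps, and the bias extends the range by at most $1$, so the new exponents lie in $[0,n]$. This proves the first claim. Rename these exponents $t_k$.

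*Positive error.* Draw $V$ uniformly from $[0,h)$, and write $t_k+V=hm_k+s_k$, with $s_k\in[0,h)$ and an integer $0\le m_k<2^h$. Independently draw $f$ from Lemma 4. If $b=0$, let $g=f$. Otherwise let
$$g(m)=f(m)+D\left(1+\mathrm{sgn}(m-m_0)\right).$$
Define $t_k'=(h+1)g(m_k)+s_k$. Since $n\ge7$, we have $h\ge3$. These exponents are therefore at most
$$3(h+1)q2^{h-q}\le16(h-1)(2^{h-1}-1)q2^{-q}\le16nq2^{-q}.$$

A pair with $m_i=m_j$ is respected. So is a pair with $t_j-t_i\ge1$ and $g(m_i)<g(m_j)$. Thus a pair can fail in only two ways:

- $t_j-t_i<1$ and $m_i\ne m_j$. This has probability at most $1/h$.
- $m_i<m_j$ and $g(m_i)\ge g(m_j)$. This is impossible if $0\in\{i,j\}$, and otherwise implies $f(m_i)\ge f(m_j)$.

An input involves at most $K$ pairs, and at most $K-1$ of them avoid index $0$. Its failure probability is at most
$$\frac Kh+(K-1)\frac{q+5}{2h}\le\frac{(K-1)(q+9)}{2h}.$$
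Averaging over the task, some realization of $(V,f)$ has at most this error. $\blacksquare$

### C. The Largest Gain

**Corollary 1.** *Fix $0\le\delta<1/2$. Let $N\to\infty$, with arbitrary orthonormal bases and $N^{-O(1)}\le\epsilon<1/(16M)$.*

1. *For $K=2$,*
$$\ln G_\delta(2)=N^{1-2\delta+o(1)}.$$
2. *For fixed $K\ge3$ and sufficiently small $\delta>0$,*
$$N^{\,1-\chi(\delta)\frac{2\delta}{K-1}-o(1)}\le\ln G_\delta(K)\le N^{\,1-\frac{2\delta}{K-1}+o(1)}.$$
3. *For $\ln N\le K\le N/2$, $\ln G_\delta(K)$ is $\Omega(N)$ and $O(N\ln N)$. It is $\Theta(N\ln N)$ if $\epsilon\le1/N$.*

*The same estimates hold if all signal-preserving front ends are allowed.*

*Proof.* For the upper bounds, apply Theorem 4 with $n=N$, noting that $\ln\Gamma=O(\ln N)$ and $h=(1+o(1))\log_2N$. For fixed $K$ and $\delta>0$, take $q=\lfloor2\delta h/(K-1)\rfloor-9$. In the other cases, use the zero error bound.

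The lower bounds follow from Theorems 1–3, since the term $\ln(1/\epsilon)=O(\ln N)$ is negligible. In Theorem 3 take $B=1/(3\epsilon M)$. This is always at least $2$, and is at least $\sqrt N/3$ when $\epsilon\le1/N$. $\square$

*Remark.* For fixed $K\ge3$, these bounds determine the exponent only to first order in $\delta$. Its exact value remains open.

## VI. Weights of Limited Range

### A. Setup

The weights in Proposition 1 vary exponentially, whereas those in the ensemble of [1] share a common scale. To connect the two, take the pixel basis, $K=2$, and fixed $\epsilon<1/4$ and $\delta<1/2$. Require the nonzero weights of the defended classifier to have magnitudes within a factor $R$ of each other. The baseline remains unrestricted.

### B. Results

For bounded $R$, Theorem 4 limits the gain to $O(N)$, the order $N/K$ found in [1]. As $R$ grows, a second factor appears.

**Corollary 2.** *As $R\to\infty$ with $R\le8^N$, the largest gain in this setting is*
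$$N\exp\left((\ln R)^{1-2\delta+o(1)}\right).$$

*Proof.* The upper bound follows as in Corollary 1, using Theorem 4 with $n=1+\lceil\log_\Gamma R\rceil$.

For the lower bound, let $n=\lfloor\log_8R\rfloor$, and form $g=\lfloor N/n\rfloor$ disjoint groups of $n$ coordinates. Choose a group uniformly and run the $n$-dimensional pair task in it. By the proof of Proposition 1, the weights $8,\dots,8^n$ in each group defend this task.

For any $v$, all but a fraction $1/\ln n$ of the groups carry $\ell_1$ weight at most $\|v\|_1(\ln n)/g$. If $\mathrm{Err}_n$ denotes the baseline error of the $n$-dimensional pair task, it follows that
$$\mathrm{Err}(r)\ge\left(1-\frac1{\ln n}\right)\mathrm{Err}_n\left(\frac{rg}{\ln n}\right).$$
By Theorem 1, $\mathrm{Err}(r)\le\delta$ forces $rg/\ln n\le\exp(-n^{1-2\delta-o(1)})$. The claim follows from $g\ge N/(2n)$. $\square$
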